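# A Short Convergence Proof for Decentralized Stochastic Optimization with Private Random Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Poor introduced a decentralized stochastic gradient method in which agents mask their gradients with random stepsizes and random mixing coefficients. Their main theorem says that, for a convex aggregate objective, all agents still converge almost surely to a common minimizer. The existing proof couples two error recursions and imports three stochastic convergence lemmas. In this paper, we prove the theorem under the same hypotheses from one scalar inequality. The only probabilistic limit theorem we cite is that a nonnegative supermartingale converges. The argument charges each network state with all the disagreement it would exhibit under repeated averaging, a charge that one averaging step lowers by exactly the present disagreement. The same inequality gives the guarantees for non-convex objectives, without the Hessian assumption used earlier. We also evaluate the accompanying privacy bound in closed form.

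## I. Introduction

In decentralized stochastic gradient descent (SGD), agents minimize a sum of local objectives by alternating noisy gradient steps with averaging over a network. The messages they exchange can reveal their gradients, and hence their data. Wang and Poor [1] counter this by letting each agent scale its gradient by a private random diagonal matrix and split the result randomly among its neighbors. Their central claim is that this costs no accuracy. If the aggregate objective is convex, all agents converge to one optimal solution [1, Theorem 2], even when the local objectives are non-convex, the gradients are unbounded, and the solution is not unique.

The proof in [1] estimates the optimality error and the consensus error separately, over some twenty displayed relations, and assembles them into a $2\times2$ matrix recursion. An intermediate theorem then analyzes this recursion with three lemmas of Wang and Nedić [2]: one for boundedness, one for consensus, and one for convergence to a minimizer. The non-convex case requires a second long computation.

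We know of no shorter published proof, and the closest related analyses do not cover the theorem. Bianchi, Fort, and Hachem [3] jointly control the disagreement and a Lyapunov function of the network average, under a growth condition similar to ours. They assume a common deterministic stepsize of regular decay and compact sublevel sets, and they obtain convergence to a set. Wu, Yin, and Dai [4] derive a scalar mean-square recursion for the whole network, but for strongly convex local objectives and a prescribed common stepsize.

Our approach is to choose a potential on which averaging acts by an exact identity. The whole masked gradient step can then be treated as one perturbation, and a single expansion gives boundedness, consensus, and descent together. The ingredients are classical:

- The quadratic part of the potential is the series solution of a discrete Lyapunov equation [5]. A weighted sum of the two errors also occurs inside the proof of [1, Theorem 1].
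- General test functions come from the pseudogradient method of Polyak and Tsypkin [6].
- Normalizing by a convergent product is the device of Robbins and Siegmund [7].
- The passage from distances to iterates is Opial's argument, with the affine extension recorded by Arakcheev and Bauschke [8, Propositions 2.4 and 2.8].

Each of these steps is proved below where it is used.

This paper makes three contributions: 1) We give a short, self-contained proof of [1, Theorem 2] that needs neither a matrix recursion nor any lemma of [1] or [2]; 2) We derive the non-convex results [1, Theorems 3 and 4] from the same lemma and remove the Lipschitz Hessian assumption; 3) We replace the integral in the privacy bound [1, Theorem 5] with an explicit constant.

Secs. II and III describe the problem and the algorithm. Sec. IV contains the entire proof of the main theorem. Secs. V and VI treat non-convex objectives and privacy, and Sec. VII concludes.

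**Notation:** The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The all-ones vector in $\mathbb R^m$ is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^T/m$. For $x\in\mathbb R^{md}$ with blocks $x_1,\dots,x_m\in\mathbb R^d$, we put $\bar x=\frac1m\sum_i x_i$. With $\Pi=(I_m-J)\otimes I_d$, the vector $\Pi x$ has blocks $x_i-\bar x$. The letter $C$ stands for a finite deterministic constant that is independent of the iteration index and may change from one occurrence to the next.

## II. Problem Formulation

A network of $m$ agents seeks to solve

$$
\min_{z\in\mathbb R^d}F(z)=\frac1m\sum_{i=1}^m f_i(z). \tag{1}
$$

At iteration $k$, agent $i$ holds a state $x_i^k$ and draws a stochastic gradient $g_i^k$. Let $\mathcal F^k$ be the history before the random draws of iteration $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F^k]$. We take the initial states to be deterministic; random ones are handled by conditioning on them. The assumptions are those of [1].

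**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and

$$
\mathbb E_k[g_i^k]=\nabla f_i(x_i^k),\qquad \mathbb E_k\|g_i^k-\nabla f_i(x_i^k)\|^2\le\sigma_g^2 .
$$

**Assumption 2.** The weight matrix $W=(w_{ij})$ of the network is doubly stochastic, and $W-J$ has spectral radius less than one.

## III. The Privacy-Preserving Decentralized Stochastic Gradient Algorithm

The algorithm of [1] is

$$
x_i^{k+1}=\sum_{j=1}^m\left(w_{ij}x_j^k-b_{ij}^k\Lambda_j^kg_j^k\right). \tag{2}
$$

The stepsize $\Lambda_j^k$ is a random diagonal matrix, drawn independently of $(\mathcal F^k,g_j^k)$. Its diagonal entries have mean $\bar\lambda_j^k\ge0$ and standard deviation $\sigma_j^k$. The random coefficients $b_{ij}^k\geq 0$ satisfy $\sum_i b_{ij}^k=1$. Both $w_{ij}$ and $b_{ij}^k$ vanish unless $i=j$ or the two agents are neighbors.

Stacking the states and setting $\hat W=W\otimes I_d$, we write (2) as

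$$
x^{k+1}=\hat Wx^k-u^k,\qquad u_i^k=\sum_j b_{ij}^k\Lambda_j^kg_j^k .
$$

Summing over $i$ gives the only two facts we need about the coefficients $b_{ij}^k$:

$$
\bar u^k=\frac1m\sum_j\Lambda_j^kg_j^k,\qquad \|u^k\|\le\sum_j\|\Lambda_j^kg_j^k\|. \tag{3}
$$

Independence and Assumption 1 give

$$
\begin{aligned}
\mathbb E_k[\Lambda_j^kg_j^k]&=\bar\lambda_j^k\nabla f_j(x_j^k),\\
\mathbb E_k\|\Lambda_j^kg_j^k\|^2&\le\big((\bar\lambda_j^k)^2+(\sigma_j^k)^2\big)\big(\sigma_g^2+\|\nabla f_j(x_j^k)\|^2\big).
\end{aligned} \tag{4}
$$

The stepsize conditions of [1] are that, for all $i$ and $j$,

$$
\sum_k\bar\lambda_i^k=\infty,\qquad \sum_k\big((\bar\lambda_i^k)^2+(\sigma_i^k)^2\big)<\infty,\qquad \sum_k|\bar\lambda_i^k-\bar\lambda_j^k|<\infty. \tag{5}
$$

We use agent 1 as a reference and abbreviate

$$
\eta_k=\bar\lambda_1^k,\qquad a_k=\sum_i\big((\bar\lambda_i^k)^2+(\sigma_i^k)^2+|\bar\lambda_i^k-\eta_k|\big).
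$$

Then (5) says that $\sum_k\eta_k=\infty$ and $\sum_ka_k<\infty$.

## IV. Convergence Analysis for a Convex Aggregate Objective

We use Doob's theorem that a nonnegative supermartingale converges almost surely to a finite limit [9, Sec. 4.2]. The lemma below is stated for a general test function $\phi$. For the main theorem, $\phi$ will be one plus the squared distance to a minimizer.

**Lemma 1.** *Let Assumptions 1 and 2 and condition (5) hold. Suppose that $\phi:\mathbb R^d\to[1,\infty)$ has a Lipschitz gradient and satisfies, on all of $\mathbb R^d$,*

$$
\|\nabla\phi\|+\max_i\|\nabla f_i\|\le C\sqrt\phi,\qquad \psi:=\langle\nabla\phi,\nabla F\rangle\ge0. \tag{6}
$$

*Then*

$$
\mathbb E\sum_{k=0}^\infty\left(\|\Pi x^k\|^2+\eta_k\psi(\bar x^k)\right)<\infty, \tag{7}
$$

*and $\phi(\bar x^k)$ converges almost surely to a finite limit.*

*Proof.* **Part I: The potential.** Add up the disagreement that a state $x$ would exhibit under repeated averaging:

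$$
Q(x)=\sum_{n=0}^\infty\|\Pi\hat W^nx\|^2,\qquad V(x)=\phi(\bar x)+Q(x).
$$

Since $WJ=JW=J$, we have $\Pi\hat W^n=\big((W-J)^n\otimes I_d\big)\Pi$. The powers of $W-J$ decay geometrically by Assumption 2. Hence $Q$ is a nonnegative quadratic form with

$$
\|\Pi x\|^2\le Q(x)\le C\|\Pi x\|^2,\qquad Q(\hat Wx)=Q(x)-\|\Pi x\|^2, \tag{8}
$$

where the identity is a shift of the summation index.

For any $u$, the Cauchy–Schwarz inequality gives $Q(\hat Wx-u)\le Q(\hat Wx)+2\sqrt{Q(\hat Wx)Q(u)}+Q(u)$. The block average of $\hat Wx-u$ is $\bar x-\bar u$, and $\nabla\phi$ is Lipschitz. Therefore

$$
V(\hat Wx-u)\le V(x)-\|\Pi x\|^2-\langle\nabla\phi(\bar x),\bar u\rangle+C\|\Pi x\|\,\|u\|+C\|u\|^2. \tag{9}
$$

**Part II: The supermartingale.** Put $V_k=V(x^k)\ge1$ and $D_k=\|\Pi x^k\|\le\sqrt{V_k}$. By (6),

$$
\|\nabla f_i(x_i^k)\|\le\|\nabla f_i(\bar x^k)\|+LD_k\le C\sqrt{V_k},
$$

so (3) and (4) yield

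$$
\mathbb E_k\|u^k\|^2\le Ca_kV_k,\qquad\text{and hence}\qquad \mathbb E_k\|u^k\|\le C\sqrt{a_kV_k}. \tag{10}
$$

They also yield $\mathbb E_k[\bar u^k]=\eta_k\nabla F(\bar x^k)+e^k$, where

$$
e^k=\frac1m\sum_i\Big(\bar\lambda_i^k\big(\nabla f_i(x_i^k)-\nabla f_i(\bar x^k)\big)+(\bar\lambda_i^k-\eta_k)\nabla f_i(\bar x^k)\Big)
$$

satisfies

$$
\|e^k\|\le L\sqrt{a_k}\,D_k+Ca_k\sqrt{V_k}. \tag{11}
$$

Apply (9) to $x=x^k$ and $u=u^k$, and take $\mathbb E_k$. Using (10), (11), and $\|\nabla\phi(\bar x^k)\|\le C\sqrt{V_k}$, we obtain

$$
\begin{aligned}
\mathbb E_k[V_{k+1}]&\le V_k-D_k^2-\eta_k\psi(\bar x^k)+CD_k\sqrt{a_kV_k}+Ca_kV_k\\
&\le(1+C_0a_k)V_k-\tfrac12D_k^2-\eta_k\psi(\bar x^k)
\end{aligned} \tag{12}
$$

for a constant $C_0$, because $CD_k\sqrt{a_kV_k}\le\frac12D_k^2+\frac12C^2a_kV_k$. In particular, every $V_k$ is integrable, by induction.

The products $P_k=\prod_{j<k}(1+C_0a_j)$ increase to a finite limit $P_\infty$. Dividing (12) by $P_{k+1}$ gives

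$$
\mathbb E_k\left[\frac{V_{k+1}}{P_{k+1}}\right]\le\frac{V_k}{P_k}-\frac{\frac12D_k^2+\eta_k\psi(\bar x^k)}{P_\infty}.
$$

Taking expectations and summing over $k$ proves (7). Moreover, $V_k/P_k$ is a nonnegative supermartingale, so $V_k$ converges almost surely. By (7) and (8), $Q(x^k)\to0$ almost surely. Thus $\phi(\bar x^k)=V_k-Q(x^k)$ converges as well. ∎

We can now prove the main theorem of [1].

**Theorem 1** ([1, Theorem 2]). *Let Assumptions 1 and 2 and condition (5) hold. Suppose that $F$ is convex and that its set of minimizers $X^*$ is nonempty. Then, almost surely, there is a point $\theta^*\in X^*$ such that $x_i^k\to\theta^*$ for every agent $i$.*

*Proof.* For $\theta\in X^*$, the function $\phi(z)=1+\|z-\theta\|^2$ satisfies (6). Indeed, $\|\nabla\phi(z)\|=2\|z-\theta\|$ and $\|\nabla f_i(z)\|\le\|\nabla f_i(\theta)\|+L\|z-\theta\|$, while convexity gives

$$
\psi(z)=2\langle z-\theta,\nabla F(z)\rangle\ge2\big(F(z)-\min F\big)\ge0 .
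$$

Choose $\theta_0,\dots,\theta_s\in X^*$, with $s\le d$, whose affine hull contains $X^*$, and apply Lemma 1 to each of them. With probability one, each sequence $\|\bar x^k-\theta_j\|^2$ converges, $\Pi x^k\to0$, and

$$
\sum_k\eta_k\big(F(\bar x^k)-\min F\big)<\infty .
$$

Fix such an outcome. Since $\sum_k\eta_k=\infty$, we have $\liminf_kF(\bar x^k)=\min F$. The sequence $\bar x^k$ is bounded and $F$ is continuous, so a subsequence tends to some $\theta^*\in X^*$.

Write $\theta^*=\sum_jt_j\theta_j$ with $\sum_jt_j=1$. Expanding the squares shows that

$$
\|\bar x^k-\theta^*\|^2=\sum_jt_j\|\bar x^k-\theta_j\|^2+\|\theta^*\|^2-\sum_jt_j\|\theta_j\|^2 .
$$

The right side converges, and the left side tends to zero along a subsequence. Hence $\bar x^k\to\theta^*$. Since $\Pi x^k\to0$, every $x_i^k$ has the same limit. ∎

**Remark 1.** The proof uses only the spectral radius of $W-J$, as Assumption 2 is stated. The proof in [1] identifies this radius with $\|W-J\|$, although the two can differ for nonsymmetric $W$. We also use no independence among the entries of $\Lambda_j^k$, and the coefficients $b_{ij}^k$ may depend on the current gradients and stepsizes.

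**Remark 2.** Some martingale convergence statement is inherent in Theorem 1. For $m=d=1$ and $F\equiv0$, the theorem asserts precisely that the martingale series $\sum_k\Lambda_1^kg_1^k$ converges almost surely.

## V. Convergence Analysis for Non-Convex Objectives

Two other choices of $\phi$ in Lemma 1 handle the non-convex case.

**Theorem 2.** *Let Assumptions 1 and 2 and condition (5) hold, and suppose that $\|\nabla f_i\|\le G$ for all $i$. Then $x_i^k-\bar x^k\to0$ almost surely for every $i$. If the optimal value $\inf F$ of (1) is finite, then also*

$$
\mathbb E\|\nabla F(\bar x^k)\|^2\to0,\qquad \mathbb E\Big\|\frac1m\sum_i\nabla f_i(x_i^k)\Big\|^2\to0. \tag{13}
$$

*Proof.* The function $\phi\equiv1$ satisfies (6), so $\mathbb E\sum_kD_k^2<\infty$, where again $D_k=\|\Pi x^k\|$. This proves the first claim.

Now suppose that $\inf F$ is finite and take $\phi=1+F-\inf F$, for which $\psi=\|\nabla F\|^2$. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $h_k=\|\nabla F(\bar x^k)\|_{L^2}$. Lemma 1 gives $\sum_k\eta_kh_k^2<\infty$. We deduce that $h_k\to0$ by a version of the standard crossing argument [10], [11].

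By (3) and (4), $\|\mathbb E_k[\bar u^k]\|\le G(\eta_k+a_k)$. The martingale differences $\bar u^k-\mathbb E_k[\bar u^k]$ are orthogonal and have second moments at most $Ca_k$. Since $\bar x^{k+1}=\bar x^k-\bar u^k$, it follows for $k\ge n$ that

$$
\|\bar x^k-\bar x^n\|_{L^2}\le G\sum_{j=n}^{k-1}\eta_j+\delta_n,\qquad \delta_n=G\sum_{j\ge n}a_j+\Big(C\sum_{j\ge n}a_j\Big)^{1/2}\to0 .
$$

Given $\epsilon>0$ and $n$, let $k\ge n$ be the first index with $h_k\le\epsilon$. Such an index exists because $\sum_j\eta_j=\infty$. As $h_j>\epsilon$ for $n\le j<k$,

$$
h_n\le h_k+L\|\bar x^k-\bar x^n\|_{L^2}\le\epsilon+\frac{LG}{\epsilon^2}\sum_{j\ge n}\eta_jh_j^2+L\delta_n .
$$

Letting $n\to\infty$ and then $\epsilon\to0$ proves the first limit in (13). The second follows because the two vectors in (13) differ in norm by at most $LD_k$, and $\mathbb E[D_k^2]\to0$. ∎

**Remark 3.** The limits (13) are the conclusion of [1, Theorem 4], which assumes in addition that the Hessians are Lipschitz. Since $\sum_k\bar\lambda_p^k=\infty$ for each agent $p$, the $\bar\lambda_p^k$-weighted averages of both sequences also tend to zero. Together with consensus, this is [1, Theorem 3]. Finiteness of $\inf F$ is used implicitly in [1] and cannot be omitted, as the example $d=1$, $f_i(z)=z$ shows.

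## VI. Privacy Analysis

The proof of [1, Theorem 5] models the adversary's observation as the product $\lambda g$ of one stepsize entry and one gradient entry. It expresses the conditional differential entropy $h(g\mid\lambda g)$ through an integral, which is later evaluated numerically. In the same model, a logarithmic change of variables gives the exact value.

**Theorem 3.** *Let $g$ and $\lambda$ be independent and uniform on $[-\kappa,\kappa]$ and $[0,2\bar\lambda]$, respectively, where $\kappa,\bar\lambda>0$. Let $\gamma$ be Euler's constant. Then $h(g\mid\lambda g)=\log\kappa-\gamma$, and every estimator $\hat g$ satisfies*

$$
\mathbb E\big[(g-\hat g(\lambda g))^2\big]\ge\frac{\kappa^2e^{-2\gamma}}{2\pi e}.
$$

*Proof.* Write $|g|=\kappa e^{-S}$ and $\lambda=2\bar\lambda e^{-T}$. Then $S$ and $T$ are standard exponential variables, independent of each other and of the sign of $g$. Observing $\lambda g$ is equivalent to observing that sign and $R=S+T$.

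The variable $R$ has density $re^{-r}$, and given $R$, the variable $S$ is uniform on $[0,R]$. The conditional density of $g$ is therefore $1/(R|g|)$ on its support. Since $\Gamma'(2)=1-\gamma$,

$$
h(g\mid\lambda g)=\mathbb E[\log R]+\mathbb E[\log|g|]=\Gamma'(2)+\log\kappa-1=\log\kappa-\gamma .
$$

The error bound follows from the standard inequality $\mathbb E[(X-\hat X(Y))^2]\ge e^{2h(X\mid Y)}/(2\pi e)$ [12, Sec. 8.6]. ∎

**Remark 4.** For $\kappa=5$, the entropy and the error bound are $1.0322$ and $0.4614$ to four decimals, matching the numerical values in [1]. Neither depends on $\bar\lambda$. Like the calculation in [1], Theorem 3 concerns the single observation $\lambda g$. We make no claim about an adversary that combines several messages.

## VII. Conclusions

We have proved the main convergence theorem of Wang and Poor from the scalar inequality (12). Measuring disagreement by its total under repeated averaging turns the effect of the network into an identity, and all errors caused by the stepsizes fit into one summable sequence. Squared distances to finitely many minimizers then give convergence in the convex case. The constant function and the objective itself give consensus and stationarity in the non-convex case.
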